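\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\T{\mathcal{T}}
\def\A{\mathcal{A}}
\def\tr{\operatorname{tr}}
\def\TV{\mathrm{TV}}
\def\KL{\mathrm{KL}}
\def\sKL{\mathrm{sKL}}

\title{Change Detection in Log-Concave Datastreams:\\
Intrinsic Detectability Loss and the Cost of Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to detect a change of a given magnitude in a $d$-dimensional datastream, when any detector is allowed and the data density is only assumed to be log-concave. The magnitude $\delta$ is the Bhattacharyya distance, so that about $1/\delta$ samples suffice when the change is specified in advance.

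When the pre-change density is known, a corrected log-likelihood detects every translation from $O((\sqrt{d\log(1/\alpha)}+\log(1/\alpha))/\delta)$ samples at significance level $\alpha$. No detector improves this order for any density with a well-conditioned log-Hessian. When the density is available only through a training set of polynomial size, the optimal number of samples becomes $d^{3/2}/\delta^2$, up to one logarithmic factor. For rotations of constant magnitude it goes from $O(d)$ to exponential in $d$. Hence, over log-concave data, most of the detectability loss comes from not knowing the density.
\end{abstract}

\section{Introduction}

A change detector observes a datastream and has to report that the distribution of the data is no longer the initial one. For multivariate data, a common solution is to fit a density to stationary samples and to monitor the log-likelihood of the new ones~\cite{Kuncheva}. Alippi, Boracchi, Carrera and Roveri~\cite{ABCR} found that this solution suffers from \emph{detectability loss}. For Gaussian data undergoing a rigid motion of fixed magnitude, the signal-to-noise ratio of the log-likelihood is $O(1/d)$. Their experiments show a similar decay on non-Gaussian data, and a faster one when the density is estimated.

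That analysis concerns one statistic. It leaves open how much of the loss belongs to the statistic, how much to the problem, and how much to the estimation of the density. For Gaussian translations the answer is classical: with known parameters the best test needs order $\sqrt d$ samples~\cite{IS}, and there are change-point and sequential counterparts~\cite{LGS,CWS}. Tests on the sample mean extend to other distributions~\cite{CQ}, but their guarantees depend on the length of the shift rather than on the divergence between the two distributions. For non-Gaussian data a short shift can have a large divergence. Guarantees in terms of divergence were obtained for univariate location estimation by Compton and Valiant~\cite{CV}. They show that an unknown symmetric log-concave shape costs only logarithmic factors, and they ask about higher dimensions. The multivariate estimation results of~\cite{KW,GLP} are expressed through the Fisher information or a smoothed version of it.

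Here we separate the three sources of loss over the whole class of log-concave densities. For changes of constant magnitude, the worst-case numbers of samples are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & density known & density learned from training data\\
\hline
translations & $\Theta(\sqrt d)$ & $d^{3/2}$, up to a logarithm\\
rigid motions & $O(d)$ & $e^{\Omega(d)}$, training included\\
\hline
\end{tabular}
\end{center}

In Section~\ref{sec:monitor} we correct the log-likelihood of a window by a translation-invariant term. In Section~\ref{sec:theory} we prove that the resulting test attains the Gaussian rate for every log-concave density, jointly in dimension, magnitude and significance level, with no smoothness assumption. The construction combines Pitman's posterior~\cite{Pitman} with the concentration of information content~\cite{BM,FMW}, which Pereyra~\cite{Pereyra} applied to credible regions. We also prove a matching lower bound for each regular density, including Gaussian mixtures.

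Section~\ref{sec:training} contains our main result: the exponent of $d$ rises from $1/2$ to exactly $3/2$ when the density has to be learned. The lower bound uses random convex bodies whose facets cannot be located from samples, an idea that Eldan~\cite{Eldan} introduced for volume estimation. The upper bound compares total variation with Mahalanobis distance within a factor $O(\sqrt d)$, where the perimeter bound of~\cite{EGT} gives $O(d)$.

\section{Monitoring a Corrected Log-Likelihood}\label{sec:monitor}

\subsection{The Change Model}

We adopt the model of~\cite{ABCR}. Independent vectors in $\R^d$ have density $\phi_0$ before an unknown time $\tau$, and density
\[
\phi_1(x)=\phi_0(Qx+v)
\]
from time $\tau$ on. The orthogonal matrix $Q$ and the vector $v$ are unknown. The change is a \emph{translation} if $Q=I$ and a \emph{rotation} if $v=0$. A density is \emph{log-concave} if it equals $e^{-U}$ for a lower semicontinuous convex function $U:\R^d\to(-\infty,\infty]$. Examples are Gaussians, products of Laplace, logistic or exponential densities, and uniform densities on convex bodies.

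A test, possibly randomized, receives a recent window $X=(x_1,\dots,x_n)$ drawn entirely from $\phi_0$ or entirely from $\phi_1$. We write $\P_0,\E_0$ and $\P_1,\E_1$ for the two cases. Its \emph{level} and \emph{power} are the corresponding probabilities of reporting a change. In Section~\ref{sec:theory} the test may depend on $\phi_0$. In Section~\ref{sec:training} it receives instead a training set of $N$ samples from $\phi_0$, which includes any past window.

A prime on a vector or matrix denotes transposition, $|\cdot|$ is the Euclidean norm or the volume, and $\TV$ is the total variation distance. The letters $c,C,d_0$ denote positive universal constants.

\subsection{The Proposed Change-Detection Approach}

Let $\phi_0$ be log-concave and let $F(X)=\prod_i\phi_0(x_i)$. Write $X+z$ for the window $(x_1+z,\dots,x_n+z)$, and set
\[
q(X)=\int_{\R^d}F(X+z)\,dz,\qquad \pi_X(z)=\frac{F(X+z)}{q(X)}.
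\]
The integral $q(X)$ is finite because $\phi_0$ is bounded. When it is positive, $\pi_X$ is a log-concave density on $\R^d$. We monitor
\begin{equation}\label{eq:T}
\T(X)=\int\log F(X+z)\,\pi_X(z)\,dz-\log F(X),
\end{equation}
with $\T(X)=+\infty$ if $q(X)F(X)=0$. A change is reported when $\T(X)$ exceeds a threshold $h$.

The first term of \eqref{eq:T} is unchanged when the window is translated. It therefore removes none of the signal, and we will see that it reduces the variance from as much as $nd$ to at most $d$. Computing it requires one average under a $d$-dimensional log-concave density. For the standard Gaussian, $\T=(n|\bar x|^2-d)/2$, where $\bar x$ is the mean of the window.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Change Magnitude}

We measure a change by the Bhattacharyya distance
\[
B=-\log\int\sqrt{\phi_0\phi_1}.
\]
For $B\le1$, a test that knows both densities needs order $1/B$ samples. Also $\TV(\phi_0,\phi_1)\ge1-e^{-B}$. The symmetric Kullback--Leibler divergence $\sKL$, used in~\cite{ABCR}, cannot support upper bounds over our class: it is infinite for every nonzero translation of a uniform density, however small. The two magnitudes are equivalent for the following densities.

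\begin{definition}
A density is \emph{$\kappa$-regular} if, in some affine coordinates, its covariance is at most $I$ and it is a finite mixture of densities $e^{-U}$ with $U\in C^2$ and $-\kappa I\preceq\nabla^2U\preceq\kappa I$.
\end{definition}

Every Gaussian is $1$-regular. A mixture of Gaussians with covariances $\Sigma_j$ and overall covariance $\Sigma$ is regular with $\kappa=\max_j\lambda_{\max}(\Sigma_j^{-1}\Sigma)$. A product of $\kappa$-regular densities is $\kappa$-regular.

\begin{proposition}\label{prop:magnitude}
Every change satisfies $4B\le\sKL$. For a translation of a $\kappa$-regular density, in the coordinates of the definition,
\[
B\ge\tfrac12\log(1+|v|^2/4),\qquad
\KL(\phi_0,\phi_1),\ \KL(\phi_1,\phi_0)\le\kappa|v|^2/2 .
\]
Thus $|v|^2\ge26\delta$ implies $B\ge\delta$ for $0<\delta\le1$, and $\sKL\le26\kappa B$ whenever $B\le1$.
\end{proposition}

\begin{proof}
By Jensen's inequality each of the two divergences is at least $2B$. For a single component $e^{-U}$ we have $\E\nabla U=0$, hence $\E[U(x\pm v)-U(x)]\le\kappa|v|^2/2$. Joint convexity of $\KL$ extends this to mixtures.

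Let $\rho=e^{-B}$ and $s=x'v/|v|$, and let $m_j$ be the mean of $s$ under $\phi_j$. In $L^2$, the function $(s-m_j)\sqrt{\phi_j}$ has norm at most $1$ and is orthogonal to $\sqrt{\phi_j}$. Therefore $|\int(s-m_j)\sqrt{\phi_0\phi_1}|\le\sqrt{1-\rho^2}$ for $j=0,1$. Subtracting gives $\rho|v|\le2\sqrt{1-\rho^2}$, which is the bound on $B$. The last claims follow from $4(e^{2\delta}-1)\le26\delta$ on $[0,1]$.
\end{proof}

\subsection{Change Detectability}

We use the following result of Fradelizi, Madiman and Wang~\cite[Theorem 4.1]{FMW}. Let $z$ have a log-concave density $\pi$ on $\R^k$, and let $Y=\E\log\pi(z)-\log\pi(z)$. Then $\log\E e^{\lambda Y}\le k(-\lambda-\log(1-\lambda))$ for $\lambda<1$. Chernoff's bound gives, for all $a,b>0$,
\begin{equation}\label{eq:FMW}
\P\big(Y>a+\sqrt{2ak}\big)\le e^{-a},\qquad \P\big(Y<-\sqrt{2bk}\big)\le e^{-b}.
\end{equation}

\begin{theorem}\label{thm:upper}
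Let $\phi_0$ be log-concave, $0<\alpha\le1/16$, $a=\log(1/\alpha)$ and $h=a+\sqrt{2ad}$. For every $n$, the test $\T>h$ has level at most $\alpha$. For every translation and every $b>0$,
\begin{equation}\label{eq:miss}
\P_1(\T\le h)\le e^{-b}+\exp\Big(\frac{h+\sqrt{2bd}}2-nB\Big).
\end{equation}
In particular, the power is at least $0.9$ when $n\ge2(a+\sqrt{ad})/B$.
\end{theorem}

\begin{proof}
Draw $X$ from $F$. Almost surely it lies in the interior of $\{F>0\}$, so $q(X)>0$. Given $X$, draw $z$ from $\pi_X$. Since $q$ is translation invariant, $X+z$ has density
\[
\int F(W-z)\,\frac{F(W)}{q(W)}\,dz=F(W)
\]
at almost every window $W$. Hence $\T(X)$ has the same law as
\[
\T(X+z)=\int\pi_X\log\pi_X-\log\pi_X(z).
\]
Conditionally on $X$, this is the variable $Y$ of \eqref{eq:FMW} with $k=d$. So $\T$ satisfies both bounds in \eqref{eq:FMW} under $\P_0$, and the first one gives the level.

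Under $\P_1$ the window $X+v$ has density $F$. By invariance of the first term of \eqref{eq:T},
\begin{equation}\label{eq:split}
\T(X)=\T(X+v)+L,\qquad L=\sum_{i=1}^n\log\frac{\phi_1(x_i)}{\phi_0(x_i)}\in(-\infty,\infty].
\end{equation}
Except with probability $e^{-b}$ we have $\T(X+v)\ge-\sqrt{2bd}$, and then $\T(X)\le h$ forces $L\le h+\sqrt{2bd}$. Since $\E_1e^{-L/2}=e^{-nB}$, Markov's inequality yields \eqref{eq:miss}. For the last claim take $b=3$. We have $2e^{-3}<0.1$, and $3+(h+\sqrt{6d})/2\le2(a+\sqrt{ad})$ because $a\ge\log16$.
\end{proof}

By \eqref{eq:split}, $\T$ equals the log-likelihood ratio of the true, unknown change, plus a noise of order $\sqrt d$ that does not grow with $n$.

\subsection{Detectability Loss}

To bound the power of an arbitrary test we average it over Gaussian translations.

\begin{lemma}\label{lem:heat}
Let $\phi_0$ be positive and $C^2$, with integrable first and second derivatives, and set $D(X)=\Delta_zF(X+z)|_{z=0}/F(X)$. Let $\beta(t)$ be the power of a test averaged over $v\sim\mathcal N(0,tI)$. There are functions $0\le\chi_t\le1$ such that
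\[
\beta(t)=\E_0\chi_t,\qquad \frac{d\beta}{dt}=\frac12\E_0[D\chi_t].
\]
\end{lemma}

\begin{proof}
Let $\chi(X)$ be the probability of reporting a change on $X$. The power $\int\chi(X)F(X+v)\,dX$ has bounded continuous derivatives in $v$ up to order two, and its Laplacian is $\E_0[D(X)\chi(X-v)]$. The heat equation gives the claim with $\chi_t(X)=\E_v\chi(X-v)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\phi_0$ be $\kappa$-regular, $0<\delta\le1$, $0<\alpha\le1/16$ and $a=\log(1/\alpha)$. If
\[
n\le\frac{a+\sqrt{ad}}{2400\,\kappa\,\delta},
\]
then every test of level at most $\alpha$ has power at most $1/2$ against some translation with $B\ge\delta$.
\end{theorem}

\begin{proof}
If $a>d$, take $|v|^2=26\delta$. Proposition~\ref{prop:magnitude} gives $B\ge\delta$ and $n\KL(\phi_1,\phi_0)\le13a/1200$. By data processing, a power above $1/2$ would require $n\KL(\phi_1,\phi_0)\ge a/2-\log2\ge a/4$. We may therefore assume $a\le d$.

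Put $s=n\kappa$. We first show that
\begin{equation}\label{eq:mgf}
\E_0e^{\mu D}\le e^{3\mu^2s^2d}\qquad\text{for }0\le\mu\le\frac3{8s}.
\end{equation}
The variable $D$ is the conditional mean, given $X$, of the same variable computed with known mixture labels. By Jensen's inequality it suffices to treat $F(X)=\exp(-\sum_iU_i(x_i))$. Then $D=|g|^2-\tr H$, where $g=\sum_i\nabla U_i(x_i)$, $H=\sum_i\nabla^2U_i(x_i)$ and $\|H\|\le s$.

For $0\le\lambda\le1/(2s)$ consider the map $X\mapsto X-\lambda g(X)$. On each set $\{X+z:z\in\R^d\}$ it is the identity plus a contraction, so it is bijective. Its Jacobian determinant is $\det(I-\lambda H)\ge\exp(-\lambda\tr H-\lambda^2s^2d)$. A change of variables and Taylor's formula give
\[
1=\E_0\Big[\frac{F(X-\lambda g)}{F(X)}\det(I-\lambda H)\Big]
\ge\E_0\exp\big(\mu|g|^2-\lambda\tr H-\lambda^2s^2d\big),
\]
where $\mu=\lambda-\lambda^2s/2$. The exponent is at least $\mu D-\frac32\lambda^2s^2d$. As $\lambda\le4\mu/3$ and $\mu$ covers $[0,3/(8s)]$, this proves \eqref{eq:mgf}.

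By adding random alarms, assume that the level is exactly $\alpha$. Choose $\mu=\sqrt{a/d}/(3s)$ and let $y(t)=-\log\beta(t)$. Jensen's inequality under the density $\chi_tF/\beta$ gives
\[
\frac{\E_0[D\chi_t]}\beta\le\frac1\mu\log\frac{\E_0e^{\mu D}}\beta\le\frac{a/3+y}\mu.
\]
Lemma~\ref{lem:heat} and Gr\"onwall's inequality yield $y(t)+a/3\ge\frac43ae^{-t/(2\mu)}$. At $t=3\mu/4$ we obtain $y\ge a/2$, that is, $\beta(t)\le\sqrt\alpha\le1/4$.

The assumption on $n$ gives $td\ge300\delta$. The chi-squared lower tail gives $\P(|v|^2<td/11)\le(e/11)^{d/2}<1/2$. So with probability above $1/2$ we have $|v|^2\ge26\delta$, and hence $B\ge\delta$. One of these translations has power at most $1/2$.
\end{proof}

Both theorems carry over to sequential monitoring. For an alarm time $\hat\tau$, the \emph{average run length} is $\E_0\hat\tau$ and the \emph{delay} is $\sup_\tau\E[\hat\tau-\tau+1\mid\hat\tau\ge\tau]$.

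\begin{corollary}
Let $\gamma\ge256$ and $r=\log\gamma+\sqrt{d\log\gamma}$. For every log-concave $\phi_0$ there is a single rule with average run length at least $\gamma$ and delay at most $Cr/\min(B,1)$ against every translation. For every $\kappa$-regular $\phi_0$ and $0<\delta\le1$, any rule with average run length at least $\gamma$ has delay at least $c\min(r/(\kappa\delta),\sqrt\gamma)$ against some translation with $B\ge\delta$.
\end{corollary}

\begin{proof}
For each $j\ge0$, cut the stream into consecutive windows of length $2^j$ and test each one as in Theorem~\ref{thm:upper}, with $\alpha=1/(4\gamma)$. At most $2t$ tests end by time $t$, so $\E_0\hat\tau\ge\sum_{t\ge0}(1-2\alpha t)_+\ge\gamma$. Let $n$ be the least such length with $nB\ge2(a+\sqrt{ad})$. A window of length $n$ starts within $n$ steps of the change. It and each later one detect the change independently with probability at least $0.9$, so the delay is at most $3n$.

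For the converse we use the blocking argument of Lai~\cite{Lai}. Fix an integer $1\le n\le\sqrt\gamma$. For some $j$ we have $\P_0(\hat\tau\le(j+1)n\mid\hat\tau>jn)\le n/\gamma$, since otherwise $\E_0\hat\tau<\gamma$. Simulating the first $jn$ samples conditionally on no alarm turns the rule into a test of level at most $\gamma^{-1/2}$. If $n\le cr/(\kappa\delta)$, Theorem~\ref{thm:lower} gives a delay of at least $n/2$. If there is no such integer $n$, the claim holds because the delay is at least $1$.
\end{proof}

\subsection{Discussion}\label{sec:discussion}

For densities that are both log-concave and regular, Theorems~\ref{thm:upper} and~\ref{thm:lower} match within a factor $C\kappa$. At a fixed level the optimal window is $\sqrt d/\delta$. In comparison, the signal-to-noise bound of~\cite{ABCR} calls for $d/\delta^2$ samples when the mean log-likelihood is monitored.

The plain log-likelihood does reach $d/\delta^2$ for all rigid motions of all log-concave densities. Indeed, $\T_0=\E_0\log F-\log F$ satisfies \eqref{eq:FMW} with $k=nd$, and $\T_0(X)=\T_0(QX+v)+L$ under $\P_1$. So Theorem~\ref{thm:upper} holds for $\T_0$ and every $(Q,v)$ with $nd$ in place of $d$, and $Cd/\delta^2$ samples suffice for $B\ge\delta$, $\delta\le1$ and $\alpha=1/16$.

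Some regularity is necessary in Theorem~\ref{thm:lower}. If $\phi_0$ is uniform on a known convex body, reporting a change when a sample falls outside it has level $0$ and power $1-e^{-nB}$. There is then no loss at all. We now show that these same densities are nearly the hardest ones when $\phi_0$ is unknown.

\section{Densities Learned from Training Data}\label{sec:training}

\begin{definition}
A test that uses $N$ training samples and $n$ recent samples is \emph{$\delta$-reliable} for a family of changes if, for every log-concave $\phi_0$, its level is at most $0.1$ and its power is at least $0.9$ against every change in the family with $B\ge\delta$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $d\ge d_0$ and $0<\delta\le1$.
\begin{enumerate}
\item[(i)] If $n,N\ge Cd^{3/2}/\delta^2$, there is a $\delta$-reliable test for translations.
\item[(ii)] If $N+n\le e^{\sqrt d}$, every $\delta$-reliable test for translations has
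\[
n\ge\frac{c\,d^{3/2}}{\delta^2\log(d(N+n))}.
\]
\item[(iii)] Every $\delta$-reliable test for rotations has $N+n\ge e^{d/10^4}$.
\end{enumerate}
\end{theorem}

We prove (i) in Section~\ref{sec:mean}, build the hard densities in Section~\ref{sec:hidden}, and prove (ii) and (iii) in Section~\ref{sec:hard}.

\subsection{Monitoring the Sample Mean}\label{sec:mean}

We need to know how short a translation of given magnitude can be. The tool is the following variance inequality, proved in the Appendix.

\begin{lemma}\label{lem:summand}
Let $\Omega\subset\R^k$ be a nonempty open convex set. Let $U,\xi:\Omega\to\R$ be such that $U+\xi$ and $U-\xi$ are convex and $e^{-U}$ is integrable. Then some affine function $\ell$ satisfies
\[
\int_\Omega(\xi-\ell)^2e^{-U}\le k\int_\Omega e^{-U}.
\]
\end{lemma}

\begin{proposition}\label{prop:TV}
Let $d\ge2$ and let $\phi_0$ be log-concave with covariance $\Sigma$. Every translation satisfies
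\[
\TV(\phi_0,\phi_1)\le5\sqrt d\,\sqrt{v'\Sigma^{-1}v}.
\]
\end{proposition}

\begin{proof}
By affine invariance take $\Sigma=I$ and $v$ along the first axis, and write $x=(t,y)$. Give the convex set $\{(t,y,\omega):\phi_0(t,y)\ge e^{-\omega}\}$ the probability density $e^{-\omega}$, so that $(t,y)$ has law $\phi_0$. Let $w(y,\omega)$ be the length of its chord in the direction $t$. This is concave on the projection of the set. Define
\[
S(r)=\int\mathbf 1\{w>r\}\,e^{-\omega}\,dy\,d\omega,\qquad P=S(0).
\]
Here $P\le\int\max_t\phi_0\,dy<\infty$, because $\phi_0$ decays exponentially. Comparing each chord with its translate gives
\[
\TV(\phi_0,\phi_1)=\int\min(w,|v|)\,e^{-\omega}\,dy\,d\omega\le P|v|.
\]
It remains to prove $P\le5\sqrt d$.

We have $\int_0^\infty S=1$, and $S$ is log-concave by Pr\'ekopa's theorem on marginals~\cite{Prekopa}. Thus $S(r+s)\le S(r)S(s)/P$, and $\int_r^\infty S\le S(r)/P$. Induction gives $\int_0^\infty r^jS(r)\,dr\le j!/P^j$, hence
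\[
\E w^j=(j+1)\int_0^\infty r^jS(r)\,dr\le\frac{(j+1)!}{P^j}.
\]
For $\lambda=P/2$ it follows that $\E\cosh(\lambda w)\le\sum_{j\ge0}(2j+1)4^{-j}=20/9$.

Let $G_0$ be the density of $y$ and let $G_\pm(y)=\int e^{\pm\lambda t}\phi_0(t,y)\,dt$. A mode $t_*(y)$ of $\phi_0(\cdot,y)$ belongs to every nonempty chord over $y$, so $|t-t_*|\le w$. By the arithmetic--geometric mean inequality,
\[
Z:=\int\sqrt{G_+G_-}\,dy\le\E\cosh\big(\lambda(t-t_*)\big)\le\frac{20}9.
\]
The same expectation shows that $G_\pm$ are finite almost everywhere. They are log-concave by Pr\'ekopa's theorem, and so they are finite and positive on the interior $\Omega$ of $\{G_0>0\}$.

Apply Lemma~\ref{lem:summand} with $U=-\frac12\log(G_+G_-)$ and $\xi=\frac12\log(G_+/G_-)$. The Cauchy--Schwarz inequality gives $G_0\le e^{-U}$, so $\E(\xi-\ell)^2\le3(d-1)$ for an affine $\ell(y)$. By the definition of $\xi$ we also have $\E\cosh(\lambda t-\xi)=Z$, so $\E(\lambda t-\xi)^2\le2(Z-1)\le3$. Finally, $t$ has unit variance and is uncorrelated with $y$. Therefore
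\[
\lambda^2\le\E\big(\lambda t-\ell(y)\big)^2\le6d,
\]
and $P=2\lambda\le5\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $m=\lfloor\min(n,N)/4\rfloor$, which we may assume is at least $10^5d^{3/2}/\delta^2$. From $m$ disjoint pairs $(x,y)$ of training samples, compute the second-moment matrix $\widehat\Sigma$ of the vectors $(x-y)/\sqrt2$. From the other data form two independent vectors $D_1,D_2$, each the mean of $m$ training samples minus the mean of $m$ recent samples. In the spirit of~\cite{CQ}, report a change when
\[
D_1'\widehat\Sigma^{-1}D_2>20\sqrt d/m .
\]

The test is affine invariant, so assume $\Sigma=I$. By~\cite{ALPT}, the second-moment matrix of at least $Cd$ centered log-concave samples with covariance $I$ is within $1/4$ of $I$ in operator norm, with probability at least $1-e^{-c\sqrt d}\ge0.99$. Condition on such a value of $\widehat\Sigma$. Each $D_j$ has mean $v$ and covariance $2I/m$. The statistic thus has mean $v'\widehat\Sigma^{-1}v\ge\frac45|v|^2$ and variance at most $8|v|^2/m+8d/m^2$.

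When $v=0$, Chebyshev's inequality bounds the probability of an alarm by $0.02$. When $B\ge\delta$ we have $\TV\ge\delta/2$, and Proposition~\ref{prop:TV} gives $|v|^2\ge\delta^2/(100d)$. Then $m|v|^2\ge1000\sqrt d$, and the mean exceeds the threshold by at least $|v|^2/2$. Chebyshev's inequality bounds the probability of a miss by $0.04$.
\end{proof}

\subsection{Convex Bodies with Hidden Facets}\label{sec:hidden}

We use a Poisson cell of the kind studied in~\cite{HHRT}. Fix $28\le p\le d$, and let $c_p$ be the $p$-th absolute moment of a standard normal variable. Take a Poisson process of pairs $(g,s)\in\R^d\times(0,\infty)$ with intensity $\Lambda=\mathcal N(0,I)\otimes ds/c_p$, and set
\[
K=\{x:\ |g'x|^p\le s\text{ for all pairs }(g,s)\}.
\]
A point $x$ belongs to $K$ exactly when the process avoids $\A_x=\{(g,s):s<|g'x|^p\}$, and $\Lambda(\A_x)=|x|^p$. Hence $\E|K|=Z:=\int e^{-|x|^p}dx<\infty$. Only finitely many constraints cut the unit ball, so $K$ contains a neighborhood of the origin. It is therefore almost surely a convex body.

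Let $\phi_K$ be the uniform density on $K$, and let $\bar\phi(x)=e^{-|x|^p}/Z$. Under $\bar\phi$ the direction of $x$ is uniform, and is independent of $S=|x|^p$, which has a Gamma law of shape $d/p$. We use the spherical cap bound~\cite{Tkocz}: the absolute cosine between a uniform direction and a fixed one exceeds $r$ with probability at most $2e^{-dr^2/2}$.

Call $x$ and $y$ \emph{aligned} if their absolute cosine exceeds $0.8$. For unit vectors $\theta_1,\theta_2$ that are not aligned we have $|(\theta_1\pm\theta_2)/2|^2\le0.9$ and $|g'\theta_1\,g'\theta_2|\le\max_\pm|g'(\theta_1\pm\theta_2)/2|^2$. Bounding a minimum by a geometric mean, we obtain for $x,y$ not aligned
\begin{equation}\label{eq:pair}
\Lambda(\A_x\cap\A_y)\le\frac{\E|g'x\,g'y|^{p/2}}{c_p}\le2e^{-p/20}|x|^{p/2}|y|^{p/2}.
\end{equation}
The next lemma is a quantitative counterpart, for this body, of Lemmas 4 and 5 in~\cite{Eldan}.

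\begin{lemma}\label{lem:hide}
Let $\varepsilon_m=5m^2d^{3/2}e^{-p/40}$. The law of $m$ samples from $\phi_K$, averaged over $K$, is within total variation $\varepsilon_m$ of $\bar\phi^{\otimes m}$. Moreover, $\P(|K|<Z/2)\le16\varepsilon_1$.
\end{lemma}

\begin{proof}
We may assume $\varepsilon_m\le1$. Fix $x_1,\dots,x_m$ and let $\A=\bigcup_i\A_{x_i}$. These points all lie in $K$ with probability $e^{-\Lambda(\A)}\ge\prod_ie^{-|x_i|^p}$. Given this event, the process is Poisson on the complement of $\A$. The conditional mean of $|K|$ is therefore $ZR$, where
\[
R=\E_{y\sim\bar\phi}\,e^{\Lambda(\A_y\cap\A)}.
\]
By Jensen's inequality, the averaged density at $(x_1,\dots,x_m)$ is at least $R^{-m}\prod_i\bar\phi(x_i)$.

Call the points \emph{good} if $|x_i|^p\le d/10$ for all $i$ and all pairwise absolute cosines are at most $1/4$. Since $\P(S>d/10)\le2^{d/p}e^{-d/20}\le e^{-d/40}$, samples from $\bar\phi$ fail to be good with probability at most $2m^2e^{-d/40}$.

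A vector $y$ is aligned with at most one of a set of good points, because $2(0.8)^2-1>1/4$. That point contributes at most $d/10$ to $\Lambda(\A_y\cap\A)$. By \eqref{eq:pair}, the others contribute at most $\eta|y|^{p/2}$ in total, where $\eta=m\sqrt d\,e^{-p/20}\le1$. Also
\[
\E e^{\eta\sqrt S}\le\E e^{\eta(1+S)/2}=e^{\eta/2}(1-\eta/2)^{-d/p}\le e^{\eta d}.
\]
For good points it follows that $R\le e^{\eta d}(1+2me^{d/10-0.32d})$, and so
\[
1-R^{-m}\le m\log R\le3m^2d^{3/2}e^{-p/40}.
\]
Adding the probability that the points are not good proves the first claim.

Now take $m=1$ and $V=|K\cap\{|x|^p\le d/10\}|/Z$. The bounds above give $\E V\ge1-\varepsilon_1$ and
\[
\E V^2\le\frac{\E[V|K|]}Z=\int_{|x|^p\le d/10}R\,\bar\phi\le e^{\varepsilon_1}.
\]
Hence $\E(V-1)^2\le4\varepsilon_1$, and the second claim follows from Markov's inequality.
\end{proof}

\subsection{Undetectable Changes}\label{sec:hard}

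When $\phi_0=\phi_K$, the density $\phi_1$ is uniform on a congruent body $K_1$, and
\[
e^{-B}=1-\TV(\phi_0,\phi_1)=|K\cap K_1|/|K|.
\]
In particular $B\ge\TV(\phi_0,\phi_1)$. Lemma~\ref{lem:hide} and Markov's inequality give
\begin{equation}\label{eq:overlap}
\P(B<\log3)\le16\varepsilon_1+6\,\E|K\cap K_1|/Z.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put $m=N+n$, $p=100\log(dm)$ and $k=d/p$. Then $p\le200\sqrt d$ and $\varepsilon_m\le5/d$.

\emph{Short translations of $K$ have large magnitude.} For fixed $x,u\in\R^d$,
\begin{align*}
\Lambda(\A_{x+u/2}\cup\A_{x-u/2})
&=\frac{\E(|g'x|+|g'u|/2)^p}{c_p}\\
&\ge|x|^p+\frac p{2c_p}\E\big[|g'x|^{p-1}|g'u|\big]
\ge|x|^p+\frac{\sqrt p}3|x|^{p-1}|u|.
\end{align*}
For the last step, the conditional mean of $|g'u|$ is nondecreasing in $|g'x|$, so the two factors are nonnegatively correlated. We also used $c_1=\sqrt{2/\pi}$ and $c_p^2\le c_{p-1}c_{p+1}=p\,c_{p-1}^2$.

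Under $\bar\phi$ we have $S\ge k/2$ with probability at least $1-4/k$, and then $|x|^{p-1}\ge(k/2)d^{-1/p}\ge k/3$. Integrating over $x$, we obtain for $|u|\ge90\sqrt p/d$
\[
\E|K\cap(K-u)|\le Z(e^{-10}+4/k).
\]
Draw $u\sim\mathcal N(0,10^4p\,d^{-3}I)$ independently of $K$. For large $d$, \eqref{eq:overlap} shows that translation by $u$ has $B\ge\log3$ with probability at least $0.99$.

Let $j=\max(1,\lfloor1/(2\delta)\rfloor)$ and $v=u/j$. On the same event, translation by $v$ has $B>\delta$. This is clear for $j=1$. For $j>1$ the triangle inequality gives $B\ge\TV\ge2/(3j)>\delta$. Since $1/j\le4\delta$, we have $v\sim\mathcal N(0,tI)$ with $t\le C\delta^2p/d^3$.

\emph{A reliable test must detect the same translations of $\bar\phi$.} Averaged over $K$ and $v$, the test has level at most $0.1$ and power at least $0.89$. By Lemma~\ref{lem:hide}, replacing $\phi_K$ by $\bar\phi$ alters each of these by at most $5/d$. For $\phi_0=\bar\phi$, the average power thus exceeds the level by at least $1/2$. The training set now acts only as a randomization of the test, so Lemma~\ref{lem:heat} gives
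\begin{equation}\label{eq:need}
t\,\E_0|D|\ge1.
\end{equation}

\emph{This requires a long window.} With $U(x)=|x|^p$,
\[
D=\sum_i\zeta(x_i)+\sum_{i\ne l}\nabla U(x_i)'\nabla U(x_l),\qquad
\zeta=|\nabla U|^2-\Delta U=p^2S^{1-2/p}\Big(S-k-1+\frac2p\Big).
\]
Both $\zeta$ and $\nabla U$ are centered. The Gamma moments $\|S\|_4\le Ck$ and $\|S-k\|_4\le C\sqrt k$ give $\|\zeta\|_2\le C\sqrt p\,d^{3/2}$. By symmetry, the covariance of $\nabla U$ is $JI$, with $J=p^2\E S^{2-2/p}/d\le2d$. The second sum therefore has second moment $2n(n-1)dJ^2\le8n^2d^3$. Thus
\[
\E_0|D|\le Cd^{3/2}(\sqrt{np}+n),
\]
and \eqref{eq:need} yields $1\le C\delta^2p\,d^{-3/2}(n+p)$. For large $d$ we have $Cp^2d^{-3/2}\le1/2$, and so $n\ge cd^{3/2}/(\delta^2p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Suppose $m=N+n\le e^{d/10^4}$ and take $p=d/100$, so that $\varepsilon_m\to0$ as $d\to\infty$. Draw a uniform rotation $Q$ independently of $K$. If $x$ and $Qx$ are not aligned, \eqref{eq:pair} gives $\Lambda(\A_x\cup\A_{Qx})\ge\frac32|x|^p$. Therefore
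\[
\E|K\cap Q'K|/Z\le\E e^{-S/2}+2e^{-0.32d}=(2/3)^{100}+2e^{-0.32d}.
\]
By \eqref{eq:overlap}, $B\ge\log3>\delta$ with probability at least $0.99$. A reliable test would have average power at least $0.89$ and average level at most $0.1$. However, $\bar\phi$ is rotation invariant. By Lemma~\ref{lem:hide}, the averaged laws of the data with and without the change are within $2\varepsilon_m$ of each other, a contradiction for large $d$.
\end{proof}

Convolving $\phi_K$ with a sufficiently narrow Gaussian alters $e^{-B}$ and the law of the $m$ samples arbitrarily little. So (ii) and (iii) also hold for smooth, strictly positive and bounded log-concave densities, which meet the assumptions of~\cite{ABCR}. Since $\sKL\ge4B$, they hold as well when the magnitude is $\sKL$.

\section{Conclusions}

For translations of log-concave data, the unavoidable detectability loss is a factor $\sqrt d$, and a corrected log-likelihood attains it. If the density has to be learned from polynomially many samples, the worst-case window grows to $d^{3/2}/\delta^2$ up to a logarithm. In that case no density model can improve on a test of the sample mean by more than this logarithm. For rotations, any guarantee over the whole class needs exponentially many samples. We have not determined whether the logarithm in Theorem~\ref{thm:main}(ii) is necessary, nor the optimal dependence on $\delta$ for rotations of a known log-concave density.

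\section*{Appendix: Proof of Lemma~\ref{lem:summand}}

We use the calculus of moment measures~\cite{CEK,Klartag,Fathi}. To our knowledge, the idea of testing against functions of the form $A(A-1)u$ and closing with a tensor inequality comes from the proof of the logarithmic Brunn--Minkowski conjecture~\cite{logBM}. We claim no credit for it. We give the full computation because we need it without any symmetry assumption.

\emph{Step 1: reduction to the smooth case.} Extend $U\pm\xi$ to closed convex functions on $\R^k$. Take their Moreau envelopes, mollify, and add a vanishing multiple of $|x|^2$. This gives smooth functions $U_j\pm\xi_j$ whose Hessians lie between two positive multiples of $I$. They converge to $U\pm\xi$ locally uniformly in $\Omega$, and to $+\infty$ outside $\overline\Omega$. By convexity, the $e^{-U_j}$ eventually have a common exponentially decaying bound, so their integrals converge to $\int_\Omega e^{-U}$.

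Suppose the lemma holds for $U_j,\xi_j$ with affine functions $\ell_j$. Restricting its inequality to a ball in $\Omega$ shows that the $\ell_j$ have bounded coefficients. Fatou's lemma along a convergent subsequence then proves the general case.

We may thus assume that $\Omega=\R^k$, that $U$ and $\xi$ are smooth, and that $\epsilon I\preceq\nabla^2U\preceq I/\epsilon$ and $\pm\nabla^2\xi\preceq\nabla^2U$. After a translation and a normalization, $\mu=e^{-U}dx$ is a centered probability measure. Below, $\E$ is the expectation under $\mu$.

\emph{Step 2: moment coordinates.} By~\cite{CEK} there is a convex function $\psi$ such that $e^{-\psi}$ is a probability density, vanishing at almost every boundary point of its support, and $z\mapsto x=\nabla\psi(z)$ carries it to $\mu$.

The function $\psi$ is finite everywhere. Indeed, $\int e^{r|\nabla\psi|-\psi}<\infty$ for every $r$, and $\psi(z)\le\psi(z_0)+|z-z_0||\nabla\psi(z)|$. So $\nabla\psi$ belongs to every $L^q$, $q<\infty$, on bounded parts of the domain of $\psi$. By Morrey's inequality $\psi$ is bounded there, and the domain can have no boundary.

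Caffarelli's regularity theory, in the form for positive densities on $\R^k$~\cite{CEF}, now shows by bootstrapping that $\nabla\psi$ is a smooth diffeomorphism. Moreover, $\nabla^2U\succeq\epsilon I$ implies $M:=\nabla^2\psi\preceq I/\epsilon$~\cite[Corollary 2.4]{Fathi}.

Subscripts on a scalar function denote derivatives in $z$, superscripts denote derivatives in $x$, and repeated indices are summed. Thus $\partial_i=M_{ij}\partial^j$. Let $T_{ijl}=\psi_{ijl}$, and let $M^{ij}$ be the entries of $M^{-1}$. The adjoint of $\partial_i$ is $\partial_i^*=x_i-\partial_i$, and $\partial_j\partial_i^*=\partial_i^*\partial_j+M_{ij}$. Define $Au=\partial_i^*u^i$. Then
\[
\E[b\,Au]=\E[M_{ij}b^iu^j]
\]
whenever one of the smooth functions $b,u$ has compact support.

The change of variables reads $\log\det M=U-\psi$. Differentiating it once gives $M^{ab}T_{abi}=U^lM_{li}-x_i$, from which $A=U^l\partial_l-M^{ab}\partial_a\partial_b$. Differentiating again gives
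\begin{equation}\label{eq:MA}
(M\,\nabla_x^2U\,M)_{ij}=M_{ij}-M^{ab}M^{ce}T_{aci}T_{bej}-AM_{ij}.
\end{equation}

\emph{Step 3: test functions.} For $u\in C_c^\infty$ put $H=\nabla_x^2u$, $f=Au-u$ and $g=Af$. The commutation rule gives
\begin{equation}\label{eq:f}
f_j=\partial_i^*\partial_ju^i,\qquad
f_{jl}=M_{il}\,\partial_ju^i+\partial_i^*\partial_l\partial_ju^i.
\end{equation}
Hence, for every smooth $b$,
\begin{equation}\label{eq:dual}
\E[gb]=\E[f_jb^j]=\E[\partial_ju^i\,\partial_ib^j]=\E\tr(MHM\,\nabla_x^2b).
\end{equation}

We claim that any $b\in L^2(\mu)$ orthogonal to all such $g$ is affine. The operator $A$ is the weighted Laplacian of the metric $M^{-1}$ in the $x$ variables. This metric is complete because $M$ is bounded. On a complete manifold, all powers of a weighted Laplacian are essentially self-adjoint on $C_c^\infty$~\cite{Chernoff}. Since $\|Au\|^2\le\|u\|\,\|A^2u\|$, the Kato--Rellich theorem shows that $A^2-A$ is essentially self-adjoint too.

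So $b$ is an $L^2$ limit of functions $u\in C_c^\infty$ whose images $g$ tend to $0$. By \eqref{eq:dual}, $\E\tr(MHMH)=\E[gu]\to0$. The Hessians $H$ thus tend to zero locally in $L^2$, and $b$ is affine.

\emph{Step 4: the tensor inequality.} We prove that
\begin{equation}\label{eq:tensor}
\E g^2\ge\mathcal E:=\E\tr\big(HMH\cdot M\,\nabla_x^2U\,M\big).
\end{equation}
All the integrands below are invariant under a linear change of $z$ together with the dual change of $x$. After integrating by parts, we may therefore write each of them, at a given point, in coordinates where $M=I$ and $H=\operatorname{diag}(\lambda_i)$.

The first equality in \eqref{eq:dual} says that $g=U^jf_j-\partial^jf_j$. Integration by parts in $x$ gives Bochner's identity
\[
\E g^2=\E[U^{jl}f_jf_l]+\E\tr\big[(M^{-1}\nabla_z^2f)^2\big].
\]
The first term is nonnegative. Expanding the squared norm of $M^{-1/2}(\nabla_z^2f)M^{-1/2}-M^{1/2}HM^{1/2}$ shows that the second is at least $2\E[u^{jl}f_{jl}]-\E\tr(MHMH)$. By \eqref{eq:f},
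\[
\E[u^{jl}f_{jl}]=\E\tr(MHMH)+\E[\partial_iu^{jl}\;\partial_l\partial_ju^i].
\]
In the chosen coordinates $\partial_iu^{jl}=u^{ijl}$ and $\partial_l\partial_ju^i=u^{ijl}+\lambda_iT_{ijl}$, with no summation. Therefore
\begin{equation}\label{eq:left}
\E g^2\ge\E\Big[\sum_i\lambda_i^2+2\sum_{i,j,l}\big((u^{ijl})^2+\lambda_iu^{ijl}T_{ijl}\big)\Big].
\end{equation}

Next, contract \eqref{eq:MA} with $HMH$ and integrate its last term by parts. In the chosen coordinates, the $(i,j)$ entry of $\partial_l(HMH)$ is $(\lambda_i+\lambda_j)u^{ijl}+\lambda_i\lambda_jT_{ijl}$. We obtain
\begin{equation}\label{eq:right}
\mathcal E=\E\Big[\sum_i\lambda_i^2-\sum_{i,j,l}\big((\lambda_i^2+\lambda_i\lambda_j)T_{ijl}^2+2\lambda_iu^{ijl}T_{ijl}\big)\Big].
\end{equation}
Subtracting \eqref{eq:right} from \eqref{eq:left} and symmetrizing in $i,j$ gives
\[
\E g^2-\mathcal E\ge2\,\E\sum_{i,j,l}\Big(u^{ijl}+\frac{\lambda_i+\lambda_j}2T_{ijl}\Big)^2\ge0.
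\]

\emph{Step 5: conclusion.} In the same coordinates, $|\tr(MHM\nabla_x^2\xi)|\le\sum_i|\lambda_i|U^{ii}$. By \eqref{eq:dual}, the Cauchy--Schwarz inequality and \eqref{eq:tensor},
\[
(\E[g\xi])^2\le\mathcal E\cdot\E\tr(M\nabla_x^2U)\le k\,\E g^2.
\]
Here we used $\E\tr(M\nabla_x^2U)=\E[\partial_iU^i]=\E[x_iU^i]=k$. These integrations by parts are valid because $M$ and $\nabla^2U$ are bounded.

The projection of $\xi$ onto the closure of the functions $g$ thus has squared norm at most $k$. By Step 3, the remaining part of $\xi$ is affine. \qed

\end{document}
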